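# Joint Sensing and Communication over Broadcast Channels near the Minimum Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends two private messages over a finite-alphabet state-dependent broadcast channel (BC) and estimates the states from generalized feedback. We assume that a single input symbol is best for sensing and let the permitted excess distortion $\epsilon$ tend to zero. We give a polyhedral outer bound on the rates divided by $\epsilon\log(1/\epsilon)$, in terms of the Gács–Körner common part of the observations under that symbol. The bound is achievable for two classes of channels, one of which includes noiseless feedback. Two consequences show how far the results of Ahmadipour, Wigger and Kobayashi can be improved. First, on their binary multiplicative BC, time sharing is optimal to first order for every joint law of two nonconstant states except $S_2=1-S_1$. Second, their genie-aided outer bound can exceed the sum capacity by a factor arbitrarily close to two, which is the worst possible. This happens even with noiseless feedback and no distortion constraint.

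## I. Introduction

A radar that also carries data must choose one waveform for two purposes. When high accuracy is required, it sends its best probing signal nearly all the time, and the data ride on rare deviations from that signal. The echo then tells the transmitter almost everything it can about the environment. We ask how much of this knowledge can be turned into communication rate.

Kobayashi, Caire and Kramer [1] modelled the echo as generalized feedback and solved the single-receiver problem. Ahmadipour, Wigger and Kobayashi [2] (see also [3]) treated two receivers. They found the capacity-distortion region of physically degraded BCs, on which feedback does not help communication [4]. For other BCs they gave an inner bound based on [5], and an outer bound that follows Ozarow and Leung [6] in revealing one receiver's outputs to the other. This *genie bound* is tight for Dueck's channel [7] and for two-receiver packet erasure channels with acknowledgments [8]–[10]. With noisy feedback it can be sharpened by changing the joint law of the outputs given the feedback, as in [11, Theorem 4]. Noiseless feedback leaves no such freedom.

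We study finite-alphabet BCs on which a single input minimizes a weighted sum of the distortions, and we call every other input a *pulse*. When pulses have frequency of order $\epsilon$, the position of each is worth about $\log(1/\epsilon)$ bits. The genie bound counts a pulse whenever the two receivers could detect it by pooling their observations. We prove that it counts only if one receiver detects it alone, or if it makes the receivers disagree on the common part [12] of their noise. The resulting first-order bound is tight when the feedback reveals these events. It is also tight in a second case, where feedback brings no first-order gain. Two examples then give the consequences stated in the abstract.

The converse uses an auxiliary output and a dependence-balance constraint, in the spirit of [13]–[15], together with the entropic form of hypercontractivity [16], [17]. Its main new step is an auxiliary output that hides all remaining pulses while leaving the two observations nearly independent. The achievability proof combines pulse-position modulation [18], Dueck's use of common noise [7], and the packet operations of [8]–[10]. Our region has the same polyhedral form as the packet region in [10, Theorem 1].

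Section II gives the model. Section III states the main result and the two examples, and Section IV derives the outer bound on which the converse rests. The longer proofs are in the appendices.

## II. System Model

All alphabets are finite, logarithms are to base two, and $\bar k=3-k$ for $k\in\{1,2\}$.

We use the model of [2]. The states are i.i.d. with law $P_{S_1S_2}$, and the channel $P_{Y_1Y_2Z|S_1S_2X}$ is memoryless. The messages $W_1,W_2$ are independent and uniform, and the input $X_i$ is a function of $(W_1,W_2,Z^{i-1})$. Receiver $k$ decodes $W_k$ from $B_k^n$, where
$$B_k=(S_k,Y_k),\qquad B=(B_1,B_2).$$
The transmitter estimates $S_k^n$ from $(X^n,Z^n)$ under a distortion function $d_k$. The capacity-distortion region is the closure of the set of tuples $(R_1,R_2,D_1,D_2)$ achievable with vanishing error probability and limiting expected average distortions at most $D_1,D_2$. Its section at $D=(D_1,D_2)$ is denoted $\mathcal C(D)$.

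By [2, Lemma 1], it is optimal to estimate $S_{k,i}$ from $(X_i,Z_i)$ alone. The $k$th distortion of a code is therefore $\frac1n\sum_i \mathbb E[c_k(X_i)]$, where
$$c_k(x)=\sum_z\min_{\hat s}\sum_s P_{S_kZ|X}(s,z|x)\,d_k(s,\hat s).$$
Our general results use only the law $P(b_1,b_2,z|x)$ and the functions $c_1,c_2$. They thus hold for any BC with generalized feedback and arbitrary input costs.

The genie bound [2, Theorem 6] states that $\mathcal C(D)\subseteq\mathcal G(D)$. Here $\mathcal G(D)$ consists of the nonnegative pairs satisfying
$$R_k\le I(U_k;B_k),\qquad R_{\bar k}\le I(X;B|U_k),\qquad k=1,2,\tag{1}$$
for some $P_X$ with $\mathbb E[c_k(X)]\le D_k$ and some Markov chains $U_k-X-B$. This is the form proved in [2, Appendix A]; the printed statement has $R_1+R_2$ in place of $R_{\bar k}$.

**Definition 1.** An input $x_0$ is a *sensing input* if, for some $\lambda_1,\lambda_2\ge0$, it is the unique minimizer of $\lambda_1c_1+\lambda_2c_2$. The other inputs are *pulses*.

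Fix a sensing input $x_0$ and $\theta\in\mathbb R^2$, and put $D_k(\epsilon)=c_k(x_0)+\epsilon\theta_k$. Vectors below are indexed by the pulses, and $\langle q,p\rangle=\sum_{x\ne x_0}q(x)p(x)$. An input law with $P_X(x)=\epsilon p(x)$ for $x\neq x_0$ meets the constraints $D(\epsilon)$ exactly when $p$ lies in
$$\mathcal P=\{p\ge0:\ \langle c_k-c_k(x_0),p\rangle\le\theta_k,\ k=1,2\}.$$
We assume that $\mathcal P$ is nonempty. By Definition 1, there is $M\ge1$ with $\sum_xp(x)\le M$ on $\mathcal P$, even if each $\theta_k$ is increased by one. We study
$$\mathcal C_\epsilon=\frac{\mathcal C(D(\epsilon))}{\epsilon\Lambda},\qquad \Lambda=\log\frac1\epsilon,$$
as $\epsilon\to0$. Convergence of regions is in Hausdorff distance.

## III. First-Order Capacity-Distortion Region

**Definition 2.** Form a bipartite graph on the values $b_1$ and $b_2$ that have positive probability under $x_0$. Join $b_1$ to $b_2$ if $P(b_1,z|x_0)P(b_2,z|x_0)>0$ for some $z$. Let $\mathcal A$ be the set of connected components. The *label* $K_k$ is the component containing $B_k$, and $K_k=\star$ if $B_k$ is impossible under $x_0$. The pair $B$ is *quiet* if $K_1=K_2\in\mathcal A$, and *loud* otherwise.

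Under $x_0$ the two labels agree and are a function of $Z$. They are the Gács–Körner common part of $B_1$, $B_2$ and $Z$. For each pulse $x$, define
$$q_k(x)=P(K_k=\star\,|x),\qquad q_*(x)=1-\sum_{a\in\mathcal A}\sum_z\min_{k}P(K_k=a,Z=z|x).\tag{2}$$
Notice that $q_*\ge\max\{q_1,q_2\}$.

For a vector $q$, let $\mathcal R(q)$ be the set of nonnegative $(r_1,r_2)$ for which there are $p\in\mathcal P$ and vectors $0\le\alpha_1,\alpha_2\le p$ with
$$r_k\le\langle q_k,\alpha_k\rangle,\qquad r_{\bar k}\le\langle q,p-\alpha_k\rangle,\qquad k=1,2.\tag{3}$$
The time-sharing region $\mathcal T$ consists of the nonnegative pairs with $r_k\le\langle q_k,u_k\rangle$ for some $u_1,u_2\ge0$ with $u_1+u_2\in\mathcal P$.

**Theorem 1.** *Consider a finite-alphabet BC with a sensing input and nonempty $\mathcal P$.*

*(a) As $\epsilon\to0$, the regions $\mathcal C_\epsilon$ stay bounded and all their limit points lie in $\mathcal R(q_*)$.*

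*(b) $\mathcal C_\epsilon\to\mathcal R(q_*)$ if either of the following holds:*

- *(i) the labels $(K_1,K_2)$ are a function of $(X,Z)$;*
- *(ii) $q_*(x)=\max\{q_1(x),q_2(x)\}$ for every pulse $x$. In this case $\mathcal R(q_*)=\mathcal T$.*

*Proof:* See Appendices B and C. ∎

Condition (i) holds for every BC with noiseless feedback $Z=B$. Under (i), $q_*(x)$ is simply the probability that $x$ produces a loud pair.

For comparison, let $q_{12}(x)$ be the probability that $x$ produces a pair $B$ that is impossible under $x_0$.

**Proposition 2.** *For a finite-alphabet BC with a sensing input and nonempty $\mathcal P$, we have $\mathcal G(D(\epsilon))/(\epsilon\Lambda)\to\mathcal R(q_{12})$.*

*Proof:* Lemma 7 in Appendix A, applied with $G=B_k$ and $G=B$, turns (1) into (3) with $q=q_{12}$, up to $O(1/\Lambda)$. It remains to realize every $0\le\alpha_k\le p$. When $X$ is a pulse, let $U_k=X$ with probability $\alpha_k(X)/p(X)$. In all other cases let $U_k=x_0$. In the notation of the lemma, $\pi(u)=1$ for $u\ne x_0$ and $\pi(x_0)\le M\epsilon$. Its vector $\alpha$ is therefore $\alpha_k+O(1/\Lambda)$. ∎

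### A. Example: Binary BC with Arbitrary Multiplicative States

Let $X,S_1,S_2$ be binary, $Y_k=S_kX$ and $Z=(Y_1,Y_2)$, with Hamming distortion. The sensing input is $x_0=1$. The only pulse is $x=0$, and $q_k=\Pr[S_k=1]$. We take $D_k(\epsilon)=\epsilon\min\{q_k,1-q_k\}$, so that $\mathcal P=[0,1]$ when the states are nonconstant.

For degraded states $S_2\le S_1$ and $\epsilon\le1/2$, [2, Corollary 4] gives the region $R_1/q_1+R_2/q_2\le H_{\rm b}(\epsilon)$. We now allow any joint law.

**Corollary 3.** *Let $0<q_1,q_2<1$. Unless $S_2=1-S_1$ almost surely,*
$$\mathcal C_\epsilon\to\{r\ge0:\ r_1/q_1+r_2/q_2\le1\}.$$
*If $S_2=1-S_1$ almost surely, then for every $\epsilon\le1/2$,*
$$\mathcal C(D(\epsilon))=\{R\ge0:\ R_k/q_k+R_{\bar k}\le H_{\rm b}(\epsilon),\ k=1,2\}.\tag{4}$$

*Proof:* Under $x_0$ we have $Z=(S_1,S_2)$, so the edges of the graph form the support of $P_{S_1S_2}$. Under the pulse, $Z$ is constant.

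If the support has at least three points, the graph is connected and (2) gives $q_*=1-\min_k(1-q_k)=\max_kq_k$. If $S_1=S_2$, it gives $q_*=q_1=q_2$. Condition (ii) of Theorem 1 holds in both cases.

The only other case is $S_2=1-S_1$. Here (1) reads $R_k\le q_kI(U_k;X)$ and $R_{\bar k}\le H(X|U_k)$, which gives the converse for (4).

For achievability, write $h=H_{\rm b}(\epsilon)$ and use three phases with lengths in the ratio $n_1:n_2:n_3=q_1^2:q_2^2:q_1q_2$. All codewords have a fraction $\epsilon$ of zeros, and we omit arbitrarily small rate slacks.

In phase $k\in\{1,2\}$, send a message of $n_kh$ bits for receiver $k$, with distinct codewords for distinct messages. The transmitter and receiver $\bar k$ both know $Y_{\bar k}^{n_k}$. Receiver $k$ knows $S_{\bar k}^{n_k}$, so it can recover $Y_{\bar k}^{n_k}$ from a random hash of $n_kq_{\bar k}h=n_3q_kh$ bits. It then knows the codeword, because $X=Y_1+Y_2$.

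In phase 3, use a random codebook indexed by the pair of hashes. Receiver $k$ already knows one of them and decodes the other at rate $I(X;B_k)=q_kh$. This achieves $R_k=q_k^2h/(q_1^2+q_1q_2+q_2^2)$, where both constraints in (4) are tight. Time sharing with the single-user points gives the rest. ∎

**Remark 1.** For independent states with $q_1=q_2=q$, the first-order sum rate is $q$, whereas the genie bound allows $2q(2-q)/(3-q)$. The ratio tends to $4/3$ as $q\to0$. By condition (i), the larger value would be achievable under the same input constraint if the states were fed back as well. The echo already reveals all but a fraction $\epsilon$ of the states. Those it misses are exactly the ones at the pulses, and the whole first-order feedback gain is lost.

### B. Example: A BC with Hidden Pulses

Fix $q\in(0,1)$ and $\rho\in[0,1)$, and let $X\in\{0,1\}$.

- If $X=0$, then $(Y_1,Y_2)=(0,0)$ with probability $\rho$. Otherwise $(Y_1,Y_2)$ is uniform on $\{(0,1),(1,0)\}$.
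- If $X=1$, then $(Y_1,Y_2)=(2,2)$ with probability $q$. Otherwise $(Y_1,Y_2)=(1,1)$.

The states are independent fair bits that do not affect $(Y_1,Y_2)$. The feedback consists of $(Y_1,Y_2)$ and, only when $X=0$, also of $(S_1,S_2)$. With Hamming distortion, the sensing input is $x_0=0$. We take $D_k(\epsilon)=\epsilon/2$, so that $\mathcal P=[0,1]$.

**Corollary 4.** *For this channel, the largest sum rate in $\mathcal C_\epsilon$ tends to $q$ if $\rho>0$, and to $2q/(1+q)$ if $\rho=0$. For the genie bound, the limit is $2q/(1+q)$ for every $\rho$.*

*Proof:* The label $K_k$ is a function of $Y_k$, so condition (i) holds. We have $q_1=q_2=q$ and $q_{12}=1$. If $\rho>0$, the graph is connected, the output $(1,1)$ is quiet, and $q_*=q$. If $\rho=0$, there are two components, the output $(1,1)$ is loud, and $q_*=1$. Now apply Theorem 1 and Proposition 2. ∎

The example determines how loose the genie bound can be.

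**Theorem 5.** *For every finite-alphabet BC and every $D$, we have $\frac12\mathcal G(D)\subseteq\mathcal C(D)$. For every $\gamma<2$, there are a state-dependent BC and a pair $D$ for which the largest sum rate in $\mathcal G(D)$ exceeds $\gamma$ times that in $\mathcal C(D)$. There is also a finite-alphabet BC with noiseless feedback and no input constraint that has this property.*

*Proof:* Constraint (1) implies $R_k\le I(X;B_k)$. Equal time sharing between two single-user codes with input law $P_X$ proves the first claim. The second follows from Corollary 4 with $\rho>0$, $2/(1+q)>\gamma$, and $\epsilon$ small.

For the third, group $L$ uses of that example into one. The new input $X'\in\{1,\dots,L\}$ is the position of a single pulse. Receiver $k$ observes $Y_k^L$, and both outputs are fed back after the block. A code for the new channel is a code for the example with $\epsilon=1/L$. Its sum capacity is therefore at most $(q+o(1))\log L$.

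Now take $X'$ uniform. Let $U_k=X'$ with probability $1/(1+q)$, and let $U_k$ be erased otherwise. The output $Y_k^L$ reveals $X'$ with probability $q$, and the two outputs together always reveal it. Both mutual informations in (1) are thus at least $\frac q{1+q}\log L$. Taking $L$ large completes the proof. ∎

## IV. A General Outer Bound

The following bound holds at every distortion and does not require a sensing input.

**Proposition 6.** *Let $\tilde P(b_1,b_2,z,j|x)$ be a channel with a finite auxiliary output $J$, such that $\tilde P(b_k,z|x)=P(b_k,z|x)$ for $k=1,2$. Let $(R_1,R_2)\in\mathcal C(D)$ and $\eta>0$. Then there are random variables $(U_1,U_2,V,X,B,J)$ such that $(B,J)$ given $X$ follows $\tilde P$, the chain $(U_1,U_2)-X-(B,J)$ is Markov, and for $k=1,2$,*
$$\mathbb E[c_k(X)]\le D_k+\eta,\qquad R_k\le I(U_k;B_k)+\eta,\tag{5}$$
$$R_{\bar k}\le I(X;B_k,J|U_k)+I(X;B_{\bar k}|J)+\Gamma+\eta,\tag{6}$$
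$$I(V;B|X,J)\le I(X;J),\tag{7}$$
*where $\Gamma=I(B_1;B_2|X,J)-I(B_1;B_2|X,J,V)$.*

*Proof:* Write $W=(W_1,W_2)$. The law of $(W,X^n,Z^n,B_k^n)$ depends on the channel only through $P(b_k,z|x)$. Running a code over $\tilde P$ therefore preserves its costs and each receiver's error probability. By Fano's inequality, there is a code with average costs at most $D_k+\eta$ and with $n(R_k-\eta)\le I(W_k;B_k^n)$.

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $(X,B,Z,J)=(X_T,B_T,Z_T,J_T)$ and
$$U_k=(T,W_k,B_k^{T-1}),\qquad V=(T,W,J^n,B^{T-1},Z^{T-1}).$$
Memorylessness gives the Markov chain, and the chain rule gives (5). Since $V$ determines $(X,J)$,
$$\begin{aligned}
H(J^n|W)&=H(B^n,Z^n,J^n|W)-H(B^n,Z^n|W,J^n)\\
&=nH(B,Z,J|X)-nH(B,Z|V)\\
&\ge nH(B,J|X)-nH(B|V),
\end{aligned}\tag{8}$$
where the last step uses $H(Z|B,V)\le H(Z|B,X,J)$. Combining (8) with $H(J^n|W)\le nH(J)$ proves (7).

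Next, $H(B_k^n|W,J^n)\ge nH(B_k|V)$ for both $k$. Adding these two inequalities to (8) gives
$$H(B_k^n,J^n|W)+H(B_{\bar k}^n|W,J^n)\ge nH(B,J|X)+nI(B_1;B_2|V).$$
Since the messages are independent,
$$\begin{aligned}
n(R_{\bar k}-\eta)&\le I(W_{\bar k};J^n)+I(W_{\bar k};B_{\bar k}^n|J^n)\\
&\le I(W_{\bar k};B_k^n,J^n|W_k)+I(W;B_{\bar k}^n|J^n)\\
&\le n\big[H(B_k,J|U_k)+H(B_{\bar k}|J)-H(B,J|X)-I(B_1;B_2|V)\big].
\end{aligned}$$
Substituting $H(B,J|X)=H(B_k,J|X)+H(B_{\bar k}|X,J)-I(B_1;B_2|X,J)$ gives (6). ∎

The original channel with $J=B$ gives back (1). Appendix B uses a $J$ that does not reveal quiet pulses.

## V. Conclusion

For finite-alphabet BCs with a sensing input, we bounded the coefficient of $\epsilon\log(1/\epsilon)$ in the capacity-distortion region and determined it for two classes of channels. On the multiplicative BC with nonconstant states, the degraded formula of [2] is correct to first order unless the states are complementary. In general, achievability results can come within a factor of two of the genie bound, and no smaller factor holds for all channels.

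We have not shown that $\mathcal R(q_*)$ is achievable for every form of noisy feedback. If $q_1=q_2=0$, the first-order region is the origin, and the terms of order $\epsilon$ are not determined here. The state-dependent Dueck channel of [2] has several equally good inputs for sensing, so it lies outside Theorem 1.

## Appendix A: Two Lemmas

**Lemma 7.** *Fix a channel $P_{G|X}$ with finite output alphabet. Let $q_G(x)$ be the probability that $x$ produces an output that is impossible under $x_0$. Let $U-X-G$ be Markov, with $P_X(x)=\epsilon p(x)$ for $x\ne x_0$, $\sum_xp(x)\le M$, and $\epsilon\le1/2$. Define*
$$\pi(u)=\max\{\epsilon,\Pr[X\ne x_0|U=u]\},\qquad \alpha(x)=\frac1{\epsilon\Lambda}\mathbb E\Big[\mathbf 1\{X=x\}\log\frac{\pi(U)}\epsilon\Big].$$
*Then $0\le\alpha\le p$, and*
$$I(U;G)=\epsilon\Lambda\langle q_G,\alpha\rangle+O(\epsilon),\qquad I(X;G|U)=\epsilon\Lambda\langle q_G,p-\alpha\rangle+O(\epsilon).$$
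*The constants depend only on $M$ and $P_{G|X}$. The vector $\alpha$ does not depend on $P_{G|X}$.*

*Proof:* The bounds on $\alpha$ follow from $\epsilon\le\pi\le1$. Also, $\mathbb E[\pi(U)]\le(M+1)\epsilon$. Let $F$ be the set of outputs impossible under $x_0$. For $0<t\le1$, let $Q_t$ be the mixture of $P_{G|x_0}$ and the uniform law, with weights $1-t/2$ and $t/2$. For a constant $C$,
$$D(P_{G|x_0}\|Q_t)\le t,\qquad D(P_{G|x}\|Q_t)\le q_G(x)\log(1/t)+C.$$
Hence
$$I(X;G|U)\le\mathbb E\big[D(P_{G|X}\|Q_{\pi(U)})\big]\le\epsilon\Lambda\langle q_G,p-\alpha\rangle+O(\epsilon).$$

Next, $P(g|u)\le P(g|x_0)+\pi(u)$. So, enlarging $C$ if needed, $\log[P(g|u)/Q_\epsilon(g)]$ is at most $\log(\pi(u)/\epsilon)+C$ for $g\in F$, and at most $C\pi(u)$ for $g\notin F$. Since $\Pr[G\in F]\le M\epsilon$,
$$I(U;G)\le\mathbb E\Big[\log\frac{P(G|U)}{Q_\epsilon(G)}\Big]\le\epsilon\Lambda\langle q_G,\alpha\rangle+O(\epsilon).$$

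Finally, the two mutual informations add up to
$$I(X;G)\ge I(X;\mathbf 1\{G\in F\})\ge H_{\rm b}(\epsilon\langle q_G,p\rangle)-M\epsilon\ge\epsilon\Lambda\langle q_G,p\rangle-O(\epsilon).$$
Both upper bounds are therefore equalities up to $O(\epsilon)$. ∎

The second lemma shows that every connected support carries a law under which the two coordinates are nearly independent in a strong sense.

**Lemma 8.** *Consider a finite connected bipartite graph with at least one edge, and let $1<s\le2$. There is a law $\mu$ on its edges, with marginals $\mu_1,\mu_2$ positive at every vertex, such that for $(B_1,B_2)\sim\mu$ and every jointly distributed $V$,*
$$I(V;B_1)+I(V;B_2)\le s\,I(V;B_1,B_2).\tag{9}$$

*Proof:* We construct $\mu$ so that
$$\mathbb E_\mu[f(B_1)g(B_2)]\le\|f\|_{L^s(\mu_1)}\|g\|_{L^s(\mu_2)}\qquad\text{for all }f,g\ge0.\tag{10}$$
This suffices. For $\nu\ll\mu$, take $f=(\nu_1/\mu_1)^{1/s}$ and $g=(\nu_2/\mu_2)^{1/s}$. Jensen's inequality gives $\mathbb E_\nu[\log(fg\mu/\nu)]\le0$, which says
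$$D(\nu_1\|\mu_1)+D(\nu_2\|\mu_2)\le sD(\nu\|\mu).$$
Averaging over $\nu=P_{B_1B_2|V=v}$ gives (9).

Replace the graph by a spanning tree. We use induction on the number of edges, for all $s\in(1,2]$ at once. A single edge gives equality in (10).

Otherwise let $w$ be a leaf with neighbour $v$. By symmetry, assume that $w$ is on side 2. Fix $t\in(1,s)$, and let $\mu$ satisfy (10) with exponent $t$ on the tree without $w$. We show that
$$\mu'=(1-\gamma)\mu+\gamma\,\delta_{(v,w)}$$
satisfies (10) with exponent $s$ for small $\gamma>0$. Norms below are taken under $\mu$, and $s'=s/(s-1)\ge s$.

By the induction hypothesis, the inequality $\|g\|_t\le\|g\|_s$, and Hölder's inequality,
$$\begin{aligned}
\mathbb E_{\mu'}[fg]&\le(1-\gamma)\|f\|_t\|g\|_s+\gamma f(v)g(w)\\
&\le\big[(1-\gamma)\|f\|_t^{s'}+\gamma f(v)^{s'}\big]^{1/s'}\big[(1-\gamma)\|g\|_s^s+\gamma g(w)^s\big]^{1/s}.
\end{aligned}$$
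The last factor is the norm of $g$ in $L^s(\mu_2')$. The case $f=0$ is trivial, so normalize $\|f\|_t=1$. All values of $f$ then lie in a compact interval $\mathcal I$ that depends only on $\mu$ and $t$. With $y=f(v)$, it remains to show
$$(1-\gamma+\gamma y^{s'})^{s/s'}\le(1-\gamma)\|f\|_s^s+\gamma y^s.$$

By concavity, the left side is at most $1+\gamma\frac s{s'}(y^{s'}-1)$. Since $\mathbb E_\mu[f^t]=1$, it is enough that
$$\gamma\psi(y)\le(1-\gamma)\mathbb E_\mu[\varphi(f)],\tag{11}$$
where
$$\psi(y)=\tfrac s{s'}(y^{s'}-1)-(y^s-1),\qquad \varphi(y)=(y^s-1)-\tfrac st(y^t-1).$$
Both functions and their first derivatives vanish at $y=1$. Moreover, $\varphi>0$ elsewhere on $[0,\infty)$, and $\varphi''(1)=s(s-t)>0$. Hence $\psi\le C\varphi$ on $\mathcal I$ for some $C>0$. As $\mathbb E_\mu[\varphi(f)]\ge\mu_1(v)\varphi(y)$, inequality (11) holds whenever $\gamma C\le(1-\gamma)\mu_1(v)$. ∎

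## Appendix B: Proof of Theorem 1(a)

Fix $\delta\in(0,1]$. The constants below may depend on $\delta$, but not on $\epsilon$.

### A. Choice of the Auxiliary Channel

We first choose the joint law of $(B_1,B_2)$ given $(X,Z)$, keeping both marginals.

- Under $x_0$, make $B_1$ and $B_2$ independent given $Z$. The resulting law $Q$ of $B$ is supported exactly on the edges of the graph in Definition 2.
- Under a pulse $x$, couple $K_1$ and $K_2$ maximally given $Z$, and draw each $B_k$ from its original law given $(X,Z,K_k)$. By (2), $B$ is then loud with probability $q_*(x)$.

For each component $a\in\mathcal A$, let $\mu_a$ be given by Lemma 8 with $s=1+\delta$. Choose $\tau>0$ so that $\tau\mu_a\le Q$ pointwise for all $a$. The output $J$ is either a component or a pair of observations.

- Under $x_0$, if $B=b$ lies in component $a$, let $J=a$ with probability $\tau\mu_a(b)/Q(b)$. Otherwise let $J=b$.
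- Under a pulse, let $J=K_1$ if $B$ is quiet, and let $J=B$ if $B$ is loud.

Given $X=x_0$ and $J=a$, the pair $B$ has law $\mu_a$.

### B. Evaluation of the Bound

Let $R\in\mathcal C(D(\epsilon))$, and apply Proposition 6 with $\eta=\epsilon^2$. Write $P_X(x)=\epsilon p(x)$ for the pulses. Then $p$ satisfies the constraints of $\mathcal P$ with $\theta_k+\epsilon$ in place of $\theta_k$. In particular, $\sum_xp(x)\le M$ and $H(X)\le M\epsilon\Lambda+O(\epsilon)$.

Let $\alpha_k$ be the vector of Lemma 7 for $U=U_k$. The lemma with $G=B_k$ gives
$$I(U_k;B_k)=\epsilon\Lambda\langle q_k,\alpha_k\rangle+O(\epsilon).\tag{12}$$
We now bound the three terms in (6).

*First term.* A quiet pulse produces a value $(B_k,J)=(b_k,a)$ with $b_k$ in component $a$. This value is possible under $x_0$, because the marginals of $\mu_a$ are positive on the whole component. A loud pulse produces a value of $J$ that is impossible under $x_0$, because every edge is quiet. Lemma 7 with $G=(B_k,J)$ thus gives
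$$I(X;B_k,J|U_k)=\epsilon\Lambda\langle q_*,p-\alpha_k\rangle+O(\epsilon).\tag{13}$$

*Second term.* Let $\kappa(\cdot|j)$ be the $\bar k$th marginal of $\mu_a$ if $j=a$, and the point mass at $b_{\bar k}$ if $j=b$. The divergence of $P_{B_{\bar k}|X=x,J=j}$ from $\kappa(\cdot|j)$ is zero if $x=x_0$ or if $j$ is a pair. In the remaining case it is bounded, again because the marginals of $\mu_a$ are positive. Hence
$$I(X;B_{\bar k}|J)\le\mathbb E\big[D(P_{B_{\bar k}|X,J}\|\kappa(\cdot|J))\big]=O(\epsilon).\tag{14}$$

*Third term.* By the chain rule,
$$\Gamma=I(V;B_1|X,J)+I(V;B_2|X,J)-I(V;B|X,J).$$
Condition on the value of $(X,J)$. If $J$ is a pair, the expression is zero. If $(X,J)=(x_0,a)$, Lemma 8 bounds it by $\delta I(V;B|X=x_0,J=a)$. If $X$ is a pulse, it is at most the logarithm of the alphabet size of $B_1$. Using (7),
$$\Gamma\le\delta I(V;B|X,J)+O(\epsilon)\le\delta H(X)+O(\epsilon)\le\delta M\epsilon\Lambda+O(\epsilon).\tag{15}$$

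Put $r=R/(\epsilon\Lambda)$. Substituting (12)–(15) into (5) and (6) gives, for $k=1,2$,
$$r_k\le\langle q_k,\alpha_k\rangle+O(1/\Lambda),\qquad r_{\bar k}\le\langle q_*,p-\alpha_k\rangle+\delta M+O(1/\Lambda).$$
So $\mathcal C_\epsilon$ stays bounded. The vectors $(p,\alpha_1,\alpha_2)$ range over a compact set. By passing to a subsequence, every limit point $r$ satisfies (3) with $q=q_*$, up to $\delta M$, for some $p\in\mathcal P$. Letting $\delta\to0$ and using compactness again gives $r\in\mathcal R(q_*)$. ∎

## Appendix C: Proof of Theorem 1(b)

Since $\mathcal R(q_*)$ is compact and part (a) holds, it suffices to show that each of its points is at distance $o(1)$ from $\mathcal C_\epsilon$.

### A. Frames and Condition (ii)

Fix $p\in\mathcal P$, and let $\ell=\lfloor\log\frac1{M\epsilon}\rfloor$ and $N=n\epsilon$. A *frame* consists of $2^\ell$ channel uses indexed by $\mathbb F_2^\ell$. To send a *packet* $t\in\mathbb F_2^\ell$ with pulse $x$, the transmitter puts $x$ at position $t$ and $x_0$ elsewhere. Receiver $k$ *detects* the packet if it sees the label $\star$. This happens with probability $q_k(x)$ and reveals $t$.

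We use $Np(x)$ frames with pulse $x$, in a fixed order, and ignore rounding. They occupy at most $n$ channel uses, and we send $x_0$ in the others. A frame with nothing to carry contains a dummy packet. The distortion constraints then hold as $n\to\infty$, whatever the packets are.

Each message is mapped by a random codebook to a *stream* of independent uniform packets. Suppose receiver $k$ recovers, with high probability, $r_kN-o(N)$ packets of its stream, at known indices that are independent of the messages and codebooks. A union bound shows that every rate below $r_k\epsilon\ell$ is then achievable. Since $\ell/\Lambda\to1$, it suffices to count recovered packets.

Giving $Nu_k(x)$ frames with pulse $x$ to stream $k$ achieves $\mathcal T$.

Now assume (ii), and let $r\in\mathcal R(q_*)$. For weights $\omega_k\ge\omega_{\bar k}\ge0$, constraint (3) gives
$$\omega_1r_1+\omega_2r_2\le\langle\max\{\omega_kq_k,\omega_{\bar k}q_*\},p\rangle=\langle\max\{\omega_1q_1,\omega_2q_2\},p\rangle.$$
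The right side is attained in $\mathcal T$ by giving each pulse to a receiver that achieves the maximum. The set $\mathcal T$ is compact, convex and closed under decreasing the rates, so $r\in\mathcal T$. Conversely, the choice $\alpha_k=u_k$ shows that $\mathcal T\subseteq\mathcal R(q_*)$.

### B. Splitting a Packet between the Receivers

Assume (i), and let $r$ satisfy (3) with $q=q_*$. If $r_1r_2=0$, then $r\in\mathcal T$ and we are done. We may thus assume $\langle q_k,p\rangle>0$ for both $k$.

We reserve a fraction $\zeta$ of the frames of each pulse for the end of the block, and call the others *data frames*. The *record* lists the label pairs $(K_1,K_2)$ at the pulses of the data frames, without the pulse positions. The transmitter knows it by (i), and it takes at most $2MN\log(|\mathcal A|+1)$ bits. With a common random code, the reserved frames carry $\zeta N\ell\min_k\langle q_k,p\rangle-o(N)$ bits to both receivers. So $\zeta=O(1/\ell)$ suffices to deliver the record. This loss vanishes as $\epsilon\to0$, and we omit the factor $1-\zeta$ below. The receivers decode after obtaining the record.

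Call a frame loud if the pair $B$ at its pulse is loud. Under (i), this has probability $q_*(x)$. A loud frame splits its packet as
$$t=\sigma_1+\sigma_2,$$
where receiver $k$ can compute $\sigma_k$ and the transmitter knows both terms. The split depends on the labels at the pulse.

- If $K_1=\star$, take $(\sigma_1,\sigma_2)=(t,0)$.
- If $K_1\neq\star$ and $K_2=\star$, take $(\sigma_1,\sigma_2)=(0,t)$.
- Otherwise $K_1=a\ne K_2$ for some $a\in\mathcal A$. Let $\sigma_k$ be the sum of all positions in the frame at which receiver $k$ sees the label $a$. The labels agree wherever $x_0$ is sent, so the two sets of positions differ exactly in $t$.

A *key for $k$* is a packet, known to the transmitter, from which receiver $k$ can compute a designated packet of its stream, using its own observations and the record. The key is *overheard* if receiver $\bar k$ can compute it.

Suppose a key for $k$ is sent with pulse $x$. With probability $q_k(x)$, receiver $k$ detects it. With probability $q_*(x)-q_k(x)$, the frame is loud but receiver $k$ does not detect it. In that case $\sigma_{\bar k}$ is an overheard key for the same stream packet, and we put it in queue $k$.

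### C. The Scheme under Condition (i)

Define, componentwise,
$$u_k=\min\{\alpha_k,p-\alpha_{\bar k}\},\qquad m=(p-\alpha_1-\alpha_2)^+,\qquad w=(\alpha_1+\alpha_2-p)^+.$$
Then $u_1+u_2+m+w=p$, and (3) becomes
$$r_k\le\langle q_k,u_k+w\rangle,\qquad r_k\le\langle q_*,u_k+m\rangle.\tag{16}$$
Let $\beta$ be the largest number in $[0,1]$ with $\beta\langle q_*,w\rangle\le\langle q_*,m\rangle$. The data frames are used in four phases, with the following numbers of frames for each pulse $x$.

1. For $k=1,2$, use $Nu_k(x)$ frames. Each carries a new packet of stream $k$, which is its own key.
2. Use $Nm(x)$ frames. Each carries a sum $t_1+t_2$ of new packets, one from each stream. If the frame is loud, then $t_1+\sigma_1=t_2+\sigma_2$, and this packet is a key for both receivers.
3. Use $N\beta w(x)$ frames to send the keys from phase 2. Repeat each key until a frame carrying it is loud.
4. Use $N(1-\beta)w(x)$ frames. Each carries the sum of the first keys in the two queues, where an empty queue contributes zero. When receiver $k$ detects the packet, it can subtract the overheard key for $\bar k$, so the first key in queue $k$ is delivered and removed. No keys are added in this phase.

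The label pairs in the record are independent, with laws fixed by the order of the pulses. They are independent of the messages and codebooks, and they determine which stream packets are recovered. By the law of large numbers, the following counts hold up to $o(N)$ with high probability.

Phase 2 produces $N\langle q_*,m\rangle$ keys, which by the choice of $\beta$ is enough for phase 3. In phases 1 and 3, receiver $k$ detects $N\langle q_k,u_k+\beta w\rangle$ of its keys, and $N\langle q_*-q_k,u_k+\beta w\rangle$ further keys enter queue $k$. Phase 4 delivers up to $N(1-\beta)\langle q_k,w\rangle$ of these. In total, receiver $k$ recovers
$$N\min\big\{\langle q_*,u_k+\beta w\rangle,\ \langle q_k,u_k+w\rangle\big\}$$
distinct packets of its stream.

If $\beta<1$, the first term in the minimum equals $\langle q_*,u_k+m\rangle$. If $\beta=1$, it is at least the second term, because $q_*\ge q_k$. In both cases (16) shows that the minimum is at least $r_k$. ∎
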